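# Exact Recovery for Deep Matrix Completion with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider matrix completion by deep linear networks with weight decay, which amounts to minimizing a Schatten quasi-norm of exponent $q<1$. We prove that the global minimizer equals the ground truth with high probability. The guarantee has three features: (1) it needs $O(\mu rn\log^2 n)$ random entries of a $\mu$-incoherent $n\times n$ matrix of rank $r$, within one logarithm of what any method needs; (2) it does not depend on the condition number; and (3) it holds simultaneously for all depths, and for a class of nonconvex penalties that includes the log-determinant heuristic. Earlier exact guarantees for these penalties rest on isometry or null space conditions, which entry sampling violates. We also show that at depth three or more, sufficiently small adversarial noise is amplified by a factor of only $O(\sqrt{\log n})$. The proof couples dual certificates with a uniform convergence bound, after equipping each competing matrix with artificial side information that makes both tools applicable.

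## 1 Introduction

Matrix Completion (MC) asks for the missing entries of a low-rank matrix $R$, given those in a random set $\Omega$. It underlies collaborative filtering, and it has become a standard test case for the theory of deep learning (Arora et al. 2019).

The classical estimator minimizes the nuclear norm:
$$\min_Z\|Z\|_*\quad\text{subject to}\quad P_\Omega(Z)=P_\Omega(R),\tag{1}$$
where $P_\Omega$ sets the unobserved entries to zero.

*Deep matrix completion* represents the unknown as a product of $L$ layers and selects the interpolant with the smallest weights:
$$\min_{W_1,\dots,W_L}\ \frac1L\sum_{l=1}^L\|W_l\|_{\rm Fr}^2\quad\text{subject to}\quad P_\Omega(W_L\cdots W_1)=P_\Omega(R).\tag{2}$$
Write $\|Z\|_q^q=\sum_k\sigma_k(Z)^q$ and $q=2/L$. The objective in (2) is at least $\|W_L\cdots W_1\|_q^q$. Equality can be attained for every product whose rank does not exceed the hidden widths (see Dai, Karzand and Srebro 2021). For wide networks, (2) is therefore the problem
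$$\min_Z\|Z\|_q^q\quad\text{subject to}\quad P_\Omega(Z)=P_\Omega(R).\tag{3}$$

A basic question is how many entries (3) needs in order to return $R$. Two kinds of results bear on it.

*Exact recovery* results cover $L=2$, where (3) is the convex problem (1) and $\widetilde O(\mu rn)$ entries suffice. For $q<1$ they assume a restricted isometry or null space property. Both fail for MC as soon as one entry is unobserved, because the kernel of $P_\Omega$ then contains a matrix of rank one.

*Approximate recovery* results do cover $q<1$ under entry sampling. Ledent and Alves (2024) obtain generalization bounds of order $\widetilde O(\sqrt{rn/N})$ from $N$ entries. These bounds stay positive when there is no noise.

To our knowledge, it has thus remained open whether weight decay completes incoherent matrices exactly at any depth $L\ge3$. The convex theory does not transfer directly. Without convexity, a certificate of local optimality says nothing about distant competitors. A concave penalty also accepts a large increase in a large singular value in return for a small decrease in a small one. The exchange rate $(\sigma_1/\sigma_r)^{1-q}$ is unbounded.

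In this paper we answer the question affirmatively. Our contributions are the following.

1. We prove (Theorem 1) that $O(\mu rn\log^2n)$ entries make $R$ the unique solution of (3), for all $q\in(0,1]$ at once and whatever its nonzero singular values. The result extends to every spectral penalty whose derivative is nonnegative, nonincreasing and convex.
2. We deduce (Corollary 2) that every solution of (2) represents $R$, at every depth and for all hidden widths at least $r$.
3. We prove (Theorem 3) an error bound proportional to the noise level for $L\ge3$. It holds outside a bounded number of rows and columns, and on the whole matrix when the noise is small enough.

Our starting point is the analysis of inductive MC by Ledent et al. (2023). They carry dual certificates over to a nuclear norm weighted by side information, and they combine the certificate with uniform convergence over a norm ball. Our problem has no side information. We introduce it in the proof and choose it separately for each competitor of $R$.

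## 2 Related work

**Exact recovery with the nuclear norm:** Following Candès and Recht (2009), Candès and Tao (2010), Gross (2011) and Recht (2011), Chen (2015) showed that $O(\mu rn\log^2n)$ entries suffice for (1) under standard incoherence. Yan et al. (2026) and Hariri (2026) recently reached the optimal order, which is $\mu rn\log n$ in the sparse regime. Yan et al. also prove uniqueness of the minimum-rank completion at that order. At the endpoints $q=1$ and $q=0$ these bounds are better than ours by one logarithm. They do not address $0<q<1$.

**Exact recovery with nonconvex penalties:** Null space and isometry conditions for Schatten quasi-norms and other concave penalties are given by Oymak et al. (2011), Malek-Mohammadi, Babaie-Zadeh and Skoglund (2015), Yue and So (2016) and Foucart (2018). They apply, for instance, to Gaussian measurements. For entry sampling, Kümmerle and Mayrink Verdun (2021) prove local convergence of a reweighted least squares method for a log-determinant objective. Their result concerns a neighborhood of $R$, whereas ours compares $R$ with every completion.

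**Approximate recovery and stability:** Rohde and Tsybakov (2011) bound the prediction error of Schatten-penalized least squares, and Ledent and Alves (2024) give the generalization bounds mentioned above. For the nuclear norm, Candès and Plan (2010) prove stability under adversarial noise with a dimensional amplification factor. Krahmer and Stöger (2021) show that such a factor is inherent to the set of feasible matrices whose nuclear norm is at most that of $R$.

**Other nonconvex methods:** Cai, Lu and You (2026) obtain nearly optimal sample sizes for Riemannian algorithms with a dedicated initialization. Such results describe the output of one algorithm and do not identify the global minimizers of (2).

## 3 Notation and setting

The ground truth $R\in\mathbb R^{m\times n}$ has rank $r\ge1$ and compact singular value decomposition
$$R=U\Sigma V^\top=\sum_{k\le r}\sigma_ku_kv_k^\top,\qquad\sigma_1\ge\dots\ge\sigma_r>0.$$
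We write $\|\cdot\|$, $\|\cdot\|_{\rm Fr}$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. The rows and columns of $A$ are $A_{i\cdot}$ and $A_{\cdot j}$. We set $d=m+n$ and $\ell=\log d$. The letters $C,c$ denote positive absolute constants that may change between lines.

**Assumption 1 (Incoherence).** For all $i,j$, we have $\|U_{i\cdot}\|^2\le\mu r/m$ and $\|V_{j\cdot}\|^2\le\mu r/n$.

**Assumption 2 (Sampling).** Each entry belongs to $\Omega$ independently with probability $p$. For a sufficiently large absolute constant $C_0$, the expected sample size $N=pmn$ satisfies
$$N\ge C_0\,\mu r\max(m,n)\log^2(m+n).$$

**Optimization problem:** Call a nonzero continuous function $f:[0,\infty)\to[0,\infty)$ *admissible* if $f(0)=0$ and $f$ has a nonnegative, nonincreasing and convex derivative on $(0,\infty)$. We study
$$\min_Z\sum_kf(\sigma_k(Z))\quad\text{subject to}\quad P_\Omega(Z)=P_\Omega(R).\tag{4}$$
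Examples are $x^q$ for $0<q\le1$, the log-determinant penalty $\log(1+x/\theta)$ (Fazel, Hindi and Boyd 2003), $x/(x+\theta)$ and $1-e^{-x/\theta}$. Another is the minimax concave penalty of Zhang (2010),
$$g(x)=\begin{cases}x-x^2/2,&x\le1,\\1/2,&x\ge1.\end{cases}$$
We write $\Phi(Z)=\sum_kg(\sigma_k(Z))$.

If the observations are $R+\zeta$, where $\zeta$ is arbitrary with $\|P_\Omega(\zeta)\|_{\rm Fr}\le\eta\sqrt N$, we consider instead
$$\min_Z\|Z\|_q^q\quad\text{subject to}\quad\|P_\Omega(Z-R-\zeta)\|_{\rm Fr}\le\eta\sqrt N.\tag{5}$$

## 4 Main results

### 4.1 Exact recovery

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-d^{-5}$. For every admissible $f$ and every $Z\ne R$ with $P_\Omega(Z)=P_\Omega(R)$,*
$$\sum_kf(\sigma_k(Z))>\sum_kf(\sigma_k(R))\qquad\text{and}\qquad\operatorname{rank}(Z)>r.$$
*In particular, $R$ is the unique solution of (4), and of (3) for every $q\in(0,1]$.*

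**Corollary 2.** *On the same event, for every $L\ge2$ and all hidden widths at least $r$, problem (2) has a solution, and every solution satisfies $W_L\cdots W_1=R$.*

**Remarks:**

1. The event depends only on $U$, $V$ and $\Omega$. The sample size does not involve the depth, the widths, the penalty or the condition number.
2. In the sparse regime, any method needs on the order of $\mu rn\log n$ entries of an $n\times n$ matrix (Candès and Tao 2010; Yan et al. 2026). The dependence on $\mu$, $r$ and $n$ is thus optimal up to one logarithm.

### 4.2 Approximate recovery in the presence of noise

For a set $S$ of rows and columns, let $A_{S^c}$ be the matrix $A$ with those rows and columns removed.

**Theorem 3.** *On the event of Theorem 1, let $0<q\le2/3$ and $\eta>0$. Let $Z$ satisfy*
$$\|Z\|_q\le\|R\|_q\qquad\text{and}\qquad\|P_\Omega(Z-R)\|_{\rm Fr}\le2\eta\sqrt N,\tag{6}$$
*as every solution of (5) does. Then there is a set $S$ of at most $Cr\ell^2/p$ rows and columns such that*
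$$\frac{\|(Z-R)_{S^c}\|_{\rm Fr}}{\sqrt{mn}}\le C\eta\sqrt\ell.$$
*If $\eta\sqrt{mn}\le c\,p^2r^{-3/2}\ell^{-9/2}\sigma_r$, the bound holds with $S=\emptyset$.*

**Remark:** Consider a loss that is at most $\min(|x-y|,B)$. Its average over all entries of $Z$ and $R$ is at most
$$C\eta\sqrt\ell+CB\,\frac{r\max(m,n)\ell^2}{N},$$
and the second term disappears at low noise.

**Remark:** The restriction $q\le2/3$ covers all depths $L\ge3$. At $q=1$, the construction of Krahmer and Stöger (2021) gives matrices satisfying (6) whose root mean square error is at least of order $\eta/\sqrt p$, for arbitrarily small $\eta$. In this sense, a third layer improves stability.

## 5 Proof strategy

The proof has two steps: (1) we reduce every admissible penalty to rescalings of $\Phi$, and (2) we choose side information under which the nonconvexity of $\Phi$ is dominated by the margin of a dual certificate. This section is informal, and the full proofs are in the appendix.

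### 5.1 Background on existing techniques

Let $P=UU^\top$ and $Q=VV^\top$. The tangent space at $R$ is $T=\{UA+BV^\top\}$, and $P_{T^\perp}(H)=(I-P)H(I-Q)$.

A dual certificate for $G\in T$ is a matrix $\mathcal Y$ supported on $\Omega$ with $P_T(\mathcal Y)=G$ and $\|P_{T^\perp}(\mathcal Y)\|\le1/2$. If $P_\Omega(H)=0$, it gives
$$|\langle G,H\rangle|\le\tfrac12\|P_{T^\perp}(H)\|_*.\tag{7}$$
With $G=UV^\top$, this is the main step in the analysis of (1).

For side information matrices $X,Y$, Ledent et al. (2023) work with the norm $\min\{\|M\|_*:XMY^\top=Z\}$. We take $X=D_1^{-1}$ and $Y=D_2^{-1}$ diagonal, so that the norm equals $\|D_1ZD_2\|_*$. Diagonal matrices are useful here because $H\mapsto D_1HD_2$ preserves the kernel of $P_\Omega$.

### 5.2 Removing convexity: proof strategy

Every admissible penalty is a nonnegative mixture of the nuclear norm and the functions $\Phi(\cdot/\theta)$. By scaling, it suffices to treat $\Phi$.

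The function $\Phi+\frac12\|\cdot\|_{\rm Fr}^2$ is convex. This kind of weak convexity is also the basis of the analysis of Loh and Wainwright (2015). With $G=Ug'(\Sigma)V^\top$, it yields
$$\Phi(R+H)-\Phi(R)\ge\langle G,H\rangle+\|P_{T^\perp}(H)\|_*-\tfrac12\|H\|_{\rm Fr}^2.\tag{8}$$
By (7), we would be done if $\|H\|_{\rm Fr}^2$ were small compared with $\|P_{T^\perp}(H)\|_*$. Uniform convergence gives such a bound when $H$ is evenly spread over the rows and columns. The bound is false in general, for example when $H$ consists of one large unobserved entry.

### 5.3 Choosing the side information: proof strategy

We shrink the offending rows and columns and replace $H$ by $\bar H=D_1HD_2$. Shrinking can only lower the penalty of $R+H$. We show that if $s$ rows and columns are shrunk, then (8) holds for $\bar H$, with a larger constant and an extra error of order $s\mu r/\min(m,n)$. This error does not depend on how small the weights are, or on the singular values of $R$.

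The weights minimize a potential that contains the weighted nuclear norm. Its optimality conditions cap a certain load on every row and column at a level $\beta\gg\mu r/\min(m,n)$, which makes uniform convergence applicable. They also say that each shrunk row or column has load *exactly* $\beta$. It follows that the normal component of $\bar H$ has nuclear norm at least of order $\beta s$, which pays for the extra error.

The use of a few row weights to cap leverage scores is due to Cohen et al. (2015). Chen et al. (2015) use diagonal weights to even out leverage in MC. Here the weights control the ground truth and the error matrix together, and they appear only in the analysis.

## 6 Conclusion and future directions

We have shown that deep linear networks with minimal weights complete incoherent low-rank matrices exactly, at every depth, from a nearly optimal number of entries. The same holds for a broad class of nonconvex spectral penalties. From depth three onwards, the error under small adversarial noise is within a factor $O(\sqrt{\log n})$ of the noise level.

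Our results concern global minimizers and do not show that gradient descent finds them. It would also be interesting to remove the second logarithm, to cover concave penalties such as $\min(x,\theta)$ whose derivative is not convex, and to obtain rates that decrease with $N$ under independent noise.

## Appendix A: Concentration inequalities and classical facts

Besides the scalar Chernoff and Hoeffding bounds, we use the following results.

**Proposition A.1 (Matrix Bernstein; Tropp 2012).** *Let $X_k$ be independent centered random matrices with at most $d$ rows and $d$ columns. Suppose that $\|X_k\|\le B$, and that $\|\sum\mathbb EX_kX_k^\top\|$ and $\|\sum\mathbb EX_k^\top X_k\|$ are at most $v$. Then $\|\sum X_k\|\le C(\sqrt{v\ell}+B\ell)$ with probability at least $1-d^{-12}$.*

**Proposition A.2 (Dual Sudakov; Pajor and Tomczak-Jaegermann 1986).** *Let $\Gamma$ be a standard Gaussian vector in a Euclidean space that carries a second norm $|\cdot|$. The Euclidean unit ball can be covered by at most $\exp(C(\mathbb E|\Gamma|)^2/\alpha^2)$ balls of radius $\alpha$ in that norm.*

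**Proposition A.3 (Grothendieck; see Srebro and Shraibman 2005).** *If all rows of $F_1$ and $F_2$ have norm at most one, then $\frac12F_1F_2^\top$ is a convex combination of rank-one sign matrices.*

**Proposition A.4 (Lewis 1995).** *Let $\varphi$ be convex, nondecreasing and differentiable on $[0,\infty)$. Then $Z\mapsto\sum_k\varphi(\sigma_k(Z))$ is convex. At a matrix with compact singular value decomposition $U_0\Sigma_0V_0^\top$, it has the subgradient $U_0\varphi'(\Sigma_0)V_0^\top+W$ whenever $U_0^\top W=0$, $WV_0=0$ and $\|W\|\le\varphi'(0)$.*

**Proposition A.5 (Weyl, Mirsky and Hölder inequalities).** *For matrices of compatible sizes,*
$$\sigma_{a+b-1}(AB)\le\sigma_a(A)\sigma_b(B),\qquad\sum_k(\sigma_k(A)-\sigma_k(B))^2\le\|A-B\|_{\rm Fr}^2,\qquad\|AB\|_*\le\|A\|_{\rm Fr}\|B\|_{\rm Fr}.$$

## Appendix B: Reweightings and first consequences

Put $\gamma=\mu r/\min(m,n)$. All rows of $U$ and $V$ have squared norm at most $\gamma$, and Assumption 2 reads $p\ge C_0\gamma\ell^2$. Since $\gamma\ge1/d$ and $p\le1$, taking $C_0$ large forces $d$ to be large and $\gamma\le1$.

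A *reweighting* is a pair of diagonal matrices $D_1\in\mathbb R^{m\times m}$ and $D_2\in\mathbb R^{n\times n}$ with diagonal entries in $(0,1]$. Its *support* $S$ consists of the $s_1$ rows and $s_2$ columns whose weight is below one. We write $s=s_1+s_2$. Incoherence gives
$$\|(I-D_1)U\|_{\rm Fr}^2\le\operatorname{tr}\big(U^\top(I-D_1)U\big)\le\gamma s_1.\tag{9}$$
Inequality (9) and the next lemma have identical versions for $V$ and $D_2$.

**Lemma B.1.** *Let $U_0$ consist of some columns of $U$. Let $P_0$ and $\bar P_0$ be the orthogonal projectors onto the ranges of $U_0$ and $D_1U_0$. Then $\|\bar P_0-P_0\|_{\rm Fr}^2\le2\gamma s_1$. Moreover, some orthogonal matrix $O$ maps the range of $\bar P_0$ onto that of $P_0$ and satisfies $\|O-I\|_{\rm Fr}^2\le4\gamma s_1$.*

*Proof.* The two ranges have the same dimension. Let $\vartheta_k\in[0,\pi/2]$ be their principal angles. Since $(I-\bar P_0)D_1U_0=0$,
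$$\sum_k\sin^2\vartheta_k=\|(I-\bar P_0)U_0\|_{\rm Fr}^2=\|(I-\bar P_0)(I-D_1)U_0\|_{\rm Fr}^2\le\gamma s_1.$$
The first claim follows from $\|\bar P_0-P_0\|_{\rm Fr}^2=2\sum_k\sin^2\vartheta_k$.

For the second, rotate by $\vartheta_k$ in each principal plane and fix the orthogonal complement of these planes (Davis and Kahan 1970). Then $\|O-I\|_{\rm Fr}^2=4\sum_k(1-\cos\vartheta_k)\le4\sum_k\sin^2\vartheta_k$. ∎

## Appendix C: Main technical lemmas

Randomness enters only through the next two lemmas, which are proved in Appendices E and F.

**Lemma C.1 (Uniform bound).** *There is an absolute constant $C_1$ such that the following holds with probability at least $1-d^{-6}$. Let $H=H_0+F_1F_2^\top$, where $H_0\in T$ and $F_1,F_2$ have any number of columns. Let $b$ be the largest squared norm of a row of $F_1$ or $F_2$, and let $\tau=\|F_1\|_{\rm Fr}^2+\|F_2\|_{\rm Fr}^2$. Then*
$$\|H\|_{\rm Fr}^2\le C_1\frac\ell p\|P_\Omega(H)\|_{\rm Fr}^2+C_1\frac{\ell^2}p\Big(\gamma\|H_0\|_{\rm Fr}^2+b\tau\Big).$$

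Taking $F_1=F_2=0$ and $C_0\ge2C_1$ gives
$$\|H\|_{\rm Fr}^2\le2C_1\frac\ell p\|P_\Omega(H)\|_{\rm Fr}^2\qquad\text{for all }H\in T.\tag{10}$$

**Lemma C.2 (Certificates).** *With probability at least $1-d^{-5}$, the conclusion of Lemma C.1 holds together with the following. For every $G=\sum_kw_ku_kv_k^\top$ with $0\le w_1\le\dots\le w_r\le1$, there is a matrix $\mathcal Y$ supported on $\Omega$ such that*
$$P_T(\mathcal Y)=G,\qquad\|P_{T^\perp}(\mathcal Y)\|\le\tfrac12,\qquad\|\mathcal Y\|_{\rm Fr}\le Cw_r\sqrt{r\ell/p}.$$

Given a matrix $H$ and a reweighting, let $\bar P$ and $\bar Q$ be the orthogonal projectors onto the ranges of $D_1U$ and $D_2V$. Define
$$\bar H=D_1HD_2,\qquad J=(I-\bar P)\bar H,\qquad K=(I-\bar P)\bar H(I-\bar Q).$$

**Lemma C.3 (Choice of side information).** *For every $H$ and every $\beta>\gamma$, there is a reweighting such that, for all $i$ and $j$,*
$$\begin{aligned}\bar P_{ii}+\|\bar H_{i\cdot}\|^2+\|J_{i\cdot}\|^2+[(KK^\top)^{1/2}]_{ii}&\le\beta,\\ \bar Q_{jj}+\|\bar H_{\cdot j}\|^2+\|J_{\cdot j}\|^2+[(K^\top K)^{1/2}]_{jj}&\le\beta,\end{aligned}\tag{11}$$
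*with equality for every row and column in its support.*

*Proof.* Write the $d$ weights as $e^{t_a}$, with $t\in(-\infty,0]^d$. Consider the continuous function
$$\Psi(t)=\tfrac12\log\det(U^\top D_1^2U)+\tfrac12\log\det(V^\top D_2^2V)+\tfrac12\|\bar H\|_{\rm Fr}^2+\tfrac12\|J\|_{\rm Fr}^2+\|K\|_*-\beta\sum_at_a.$$
Jensen's inequality, applied to each eigenvector of $U^\top D_1^2U$, gives
$$\tfrac12\log\det(U^\top D_1^2U)\ge\sum_i\|U_{i\cdot}\|^2t_i\ge\gamma\sum_it_i.$$
The same holds for $V$. Hence $\Psi(t)\ge(\beta-\gamma)\sum_a|t_a|$, and $\Psi$ has a minimizer $t^*$.

For every $t$,
$$\|J\|_{\rm Fr}=\min_B\|D_1(H+UB)D_2\|_{\rm Fr},\qquad\|K\|_*=\min_{H_0\in T}\|D_1(H+H_0)D_2\|_*.$$
Indeed, $J$ and $K$ are themselves of the displayed forms. Conversely, multiplying any matrix of the first form by $I-\bar P$ gives $J$, and compressing any matrix of the second form by $I-\bar P$ and $I-\bar Q$ gives $K$. Neither operation increases the norm.

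Freeze $B$ and $H_0$ at values that produce $J$ and $K$ at $t^*$. Substituting them into $\Psi$ gives a function $\widetilde\Psi\ge\Psi$ with equality at $t^*$, so $t^*$ also minimizes $\widetilde\Psi$. This function is differentiable, because the rank of $D_1(H+H_0)D_2$ does not depend on $t$.

At $t^*$, the partial derivative of $\widetilde\Psi$ for row $i$ is the first left-hand side in (11) minus $\beta$, term by term. The same holds for columns. At a minimum over $(-\infty,0]^d$, each partial derivative is nonpositive, and it vanishes if $t_a^*<0$. ∎

The next lemma shows that the cost of a reweighting depends only on the size of its support.

**Lemma C.4 (Reweighted expansion).** *Let $G=Ug'(\Sigma)V^\top$. For every $H$ and every reweighting,*
$$\Phi(R+H)-\Phi(R)\ge\langle G,\bar H\rangle+\|P_{T^\perp}(\bar H)\|_*-C\big(\|\bar H\|_{\rm Fr}^2+\gamma s\big).$$

*Proof.* Put $\delta=\sqrt{\gamma s}$ and $h=\|\bar H\|_{\rm Fr}$. Split $R=R_++R_-$ with $R_\pm=U_\pm\Sigma_\pm V_\pm^\top$, where $\Sigma_+$ contains the singular values that are at least one. Either part may be empty. Then $G=U_-(I-\Sigma_-)V_-^\top$.

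Choose $W\in T^\perp$ with $\|W\|\le1$ and $\langle W,\bar H\rangle=\|P_{T^\perp}(\bar H)\|_*$. Note that $\|G+W\|\le1$.

**Step 1: realigning the large singular spaces.** By Lemma B.1, there is an orthogonal $O_1$ that maps the range of $D_1U_+$ onto that of $U_+$, with $\|O_1-I\|_{\rm Fr}\le2\delta$. The matrix $A_1=O_1D_1$ is a contraction, and
$$\|(A_1-I)U\|_{\rm Fr}\le3\delta,\qquad\sum_ku_k^\top(I-A_1)u_k\le5\delta^2.\tag{12}$$
The first bound follows from (9) and $A_1-I=(O_1-I)D_1+(D_1-I)$. For the second, expand
$$I-A_1=(I-O_1)+(I-D_1)+(O_1-I)(I-D_1).$$
Using $u^\top(I-O_1)u=\frac12\|(I-O_1)u\|^2$ and (9), the three terms contribute at most $2\delta^2$, $\delta^2$ and $2\delta^2$. Each summand in (12) is nonnegative, since $A_1$ is a contraction.

Define $O_2$ and $A_2$ in the same way from $V_+$ and $D_2$.

**Step 2: the large singular values.** We have $A_1U_+=U_+B_1$ and $A_2V_+=V_+B_2$, where $B_1,B_2$ are invertible contractions within Frobenius distance $3\delta$ of the identity. Thus
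$$A_1R_+A_2^\top=U_+MV_+^\top,\qquad M=B_1\Sigma_+B_2^\top.$$
Let $\widetilde M$ be obtained from $M$ by raising every singular value below one to one.

Let $x_k$ and $y_k$ be the $k$-th smallest singular values of $B_1$ and $B_2$. Apply Weyl's inequality to $M^{-1}$ and use $\|\Sigma_+^{-1}\|\le1$. It shows that the $(2k-1)$-th and $2k$-th smallest singular values of $M$ are at least $x_ky_k$. Since $1-x_ky_k\le(1-x_k)+(1-y_k)$, Mirsky's inequality gives
$$\|M-\widetilde M\|_{\rm Fr}^2\le4\sum_k\big[(1-x_k)^2+(1-y_k)^2\big]\le72\delta^2.$$
The matrix $E_+=U_+(M-\widetilde M)V_+^\top$ therefore satisfies $\|E_+\|_{\rm Fr}\le9\delta$. It also satisfies $\langle G+W,E_+\rangle=0$.

**Step 3: the small singular values.** Put $X_1=(A_1-I)U_-$ and $X_2=(A_2-I)V_-$. Then
$$E_-:=A_1R_-A_2^\top-R_-=X_1\Sigma_-V_-^\top+U_-\Sigma_-X_2^\top+X_1\Sigma_-X_2^\top.$$
The first and third terms sum to $X_1\Sigma_-(A_2V_-)^\top$, so $\|E_-\|_{\rm Fr}\le6\delta$. By (12),
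$$\langle G+W,X_1\Sigma_-V_-^\top\rangle=-\sum_{k:\,\sigma_k<1}\sigma_k(1-\sigma_k)\,u_k^\top(I-A_1)u_k\ge-5\delta^2.$$
The second term obeys the same bound, and the third has nuclear norm at most $9\delta^2$. Hence $\langle G+W,E_-\rangle\ge-19\delta^2$.

**Step 4: weak convexity.** Let $\widetilde R=U_+\widetilde MV_+^\top+R_-$. It has the same row and column spaces as $R$, and $\Phi(\widetilde R)=\Phi(R)$.

Apply Proposition A.4 to $\varphi(x)=g(x)+x^2/2$, whose derivative is $\max(1,x)$. It gives the subgradient $\widetilde R+G+W$ at $\widetilde R$. Consequently, for every matrix $E$,
$$\Phi(\widetilde R+E)\ge\Phi(R)+\langle G+W,E\rangle-\tfrac12\|E\|_{\rm Fr}^2.$$
Take $E=E_++E_-+O_1\bar HO_2^\top$, so that $\widetilde R+E=A_1(R+H)A_2^\top$. Contractions do not increase singular values and $g$ is nondecreasing, so $\Phi(R+H)\ge\Phi(\widetilde R+E)$.

Finally, $\|O_1\bar HO_2^\top-\bar H\|_*\le4\delta h$ by Hölder's inequality. We obtain
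$$\Phi(R+H)-\Phi(R)\ge\langle G+W,\bar H\rangle-4\delta h-19\delta^2-\tfrac12(h+15\delta)^2,$$
which proves the lemma. ∎

We now combine the four lemmas. Set $\beta=\varepsilon p/\ell^2$, where $\varepsilon\le1/12$ is a small absolute constant fixed in the next proof. We take $C_0\ge\varepsilon^{-2}$, so that $\gamma\le\varepsilon\beta$.

**Lemma C.5 (Key inequality).** *Assume the event of Lemma C.2. Let $Z=R+H$, let $\rho\ge\sqrt{\ell/p}\,\|P_\Omega(H)\|_{\rm Fr}$, and put $\Delta_\theta=\Phi(Z/\theta)-\Phi(R/\theta)$. For every $\theta>0$ there is a reweighting such that*
$$\Delta_\theta\ge c\left(\frac{\|D_1HD_2\|_{\rm Fr}^2}{\theta^2}+\beta s\right)-C\left(\frac{\rho^2}{\theta^2}+\frac{\sqrt r\,\rho}\theta\,\mathbf 1_{\{\theta>\sigma_r\}}\right).\tag{13}$$

*Proof.* The event is unchanged when $R$ is rescaled, so we may assume $\theta=1$. Take the reweighting of Lemma C.3, and write $h=\|\bar H\|_{\rm Fr}$ and $\nu=\|K\|_*$.

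**Step 1: the size of the support.** We have $\bar P_{ii}=\|\bar P_{i\cdot}\|^2\le2\gamma+2\|(\bar P-P)_{i\cdot}\|^2$. By Lemma B.1, the sum of $\bar P_{ii}$ over the rows in $S$ is at most $6\gamma s_1$. The same holds for columns. Summing the equalities in (11) over $S$, and using $\|J\|_{\rm Fr}\le h$, gives $\beta s\le6\gamma s+4h^2+2\nu$. Since $\gamma\le\varepsilon\beta\le\beta/12$,
$$\beta s\le8h^2+4\nu,\qquad\gamma s\le\varepsilon(8h^2+4\nu)\le h^2+\nu.\tag{14}$$

**Step 2: the uniform bound.** Use the singular value decomposition to write $K=K_1K_2^\top$, with $K_1K_1^\top=(KK^\top)^{1/2}$ and $K_2K_2^\top=(K^\top K)^{1/2}$. From $\bar H=\bar P\bar H+J\bar Q+K$ we get $\bar H=H_0+F_1F_2^\top$, where
$$H_0=P\bar H+JQ\in T,\qquad F_1=[\,\bar P-P,\ J,\ K_1\,],\qquad F_2=[\,\bar H^\top,\ \bar Q-Q,\ K_2\,].$$
By (11), the rows of $F_1$ and $F_2$ have squared norm at most $2\beta+2\gamma\le3\beta$. By Lemma B.1 and (14),
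$$\tau\le2\gamma s+2h^2+2\nu\le4(h^2+\nu).$$
Also $\gamma\|H_0\|_{\rm Fr}^2\le4\gamma h^2\le\beta h^2$ and $\|P_\Omega(\bar H)\|_{\rm Fr}\le\|P_\Omega(H)\|_{\rm Fr}$. Lemma C.1 therefore gives
$$h^2\le C_1\rho^2+13C_1\varepsilon(h^2+\nu).$$
We require $26C_1\varepsilon\le1$. Then, using (14) again,
$$h^2\le2C_1\rho^2+26C_1\varepsilon\nu,\qquad h^2+\gamma s\le C_2(\rho^2+\varepsilon\nu),\tag{15}$$
where $C_2$ does not depend on $\varepsilon$.

**Step 3: the certificate.** The numbers $w_k=g'(\sigma_k)=(1-\sigma_k)_+$ are nondecreasing in $k$, and $w_r\le\mathbf 1_{\{\sigma_r<1\}}$. Lemma C.2 gives
$$\langle G,\bar H\rangle=\langle\mathcal Y,\bar H\rangle-\langle P_{T^\perp}(\mathcal Y),\bar H\rangle\ge-Cw_r\sqrt r\,\rho-\tfrac12\|P_{T^\perp}(\bar H)\|_*.$$
Moreover,
$$K-P_{T^\perp}(\bar H)=(P-\bar P)\bar H(I-\bar Q)+(I-P)\bar H(Q-\bar Q).$$
By Lemma B.1, this matrix has nuclear norm at most $2h\sqrt{\gamma s}\le h^2+\gamma s$. Lemma C.4 now yields
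$$\Delta_1\ge\tfrac12\nu-C_3(h^2+\gamma s)-Cw_r\sqrt r\,\rho,$$
where $C_3$ does not depend on $\varepsilon$.

Fix $\varepsilon$ so that also $C_2C_3\varepsilon\le1/4$. By (15),
$$\Delta_1\ge\tfrac14\nu-C\rho^2-Cw_r\sqrt r\,\rho.$$
By (14) and (15), $h^2+\beta s\le9h^2+4\nu\le18C_1\rho^2+13\nu$. Together these give (13). ∎

## Appendix D: Proofs of the main results

We work on the event of Lemma C.2.

*Proof of Theorem 1.* Let $H=Z-R\ne0$ with $P_\Omega(H)=0$. Apply Lemma C.5 with $\rho=0$. The weights are positive, so $D_1HD_2\ne0$. Hence
$$\Delta_\theta>0\qquad\text{for every }\theta>0.$$
At $\theta=\sigma_r$ this gives $\operatorname{rank}(Z)/2\ge\Phi(Z/\theta)>\Phi(R/\theta)=r/2$.

For the nuclear norm, use Proposition A.4 with $\varphi(x)=x$ and the certificate for $UV^\top$. They give $\|Z\|_*-\|R\|_*\ge\frac12\|P_{T^\perp}(H)\|_*$, which is positive by (10).

Now let $f$ be admissible. Since $f'$ is convex, nonincreasing and nonnegative, we can write
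$$f'(x)=f'(\infty)+\int_{(0,\infty)}(\theta-x)_+\,d\pi(\theta),$$
where the nonnegative measure $\pi$ is the second distributional derivative of $f'$. Integrating in $x$ gives $f(x)=f'(\infty)x+\int\theta^2g(x/\theta)\,d\pi(\theta)$. Therefore
$$\sum_kf(\sigma_k(Z))-\sum_kf(\sigma_k(R))=f'(\infty)\big(\|Z\|_*-\|R\|_*\big)+\int\theta^2\Delta_\theta\,d\pi(\theta).$$
This is positive, because $f'(\infty)$ and $\pi$ are not both zero. ∎

*Proof of Corollary 2.* Let $q=2/L$. Since the widths are at least $r$, some factorization of $R$ has objective value $\|R\|_q^q$. Any feasible network with product $Z$ has value at least $\|Z\|_q^q$. By Theorem 1, this exceeds $\|R\|_q^q$ unless $Z=R$. ∎

*Proof of Theorem 3.* Lemma C.5 applies with $\rho=2\eta\sqrt{\ell mn}$. Direct integration gives
$$x^q=q(1-q)(2-q)\int_0^\infty g(x/\theta)\,\theta^{q-1}d\theta.$$
The first condition in (6) therefore says that
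$$\int_0^\infty\Delta_\theta\,\theta^{q-1}d\theta\le0.\tag{16}$$
We will use that $\Phi(Z/\theta)$ is nonincreasing in $\theta$, and that $\|H_{S^c}\|_{\rm Fr}\le\|D_1HD_2\|_{\rm Fr}$ for a reweighting with support $S$.

**Arbitrary noise level.** Let $\theta_0=\rho/\sqrt r$. For $\theta\ge\theta_0$, (13) gives $\Delta_\theta\ge-Cr\theta_0/\theta$. For $\theta\le\theta_0$, we have $\Delta_\theta\ge\Phi(Z/\theta_0)-r/2\ge\Delta_{\theta_0}-r/2$. By (16),
$$\frac{\Delta_{\theta_0}-r/2}q\le\frac{Cr}{1-q}.$$
Since $q\le2/3$, this gives $\Delta_{\theta_0}\le Cr$. Now (13) at $\theta_0$ yields $\|H_{S^c}\|_{\rm Fr}^2\le Cr\theta_0^2=C\rho^2$ and $s\le Cr/\beta\le Cr\ell^2/p$. This is the first claim.

**Low noise.** Let $\theta_1=\Lambda\rho/\sqrt\beta$, where $\Lambda\ge1$ is an absolute constant chosen below. If the constant $c$ in the theorem is small enough, the hypothesis implies $\rho\le\Lambda^{-4}\beta^2r^{-3/2}\sigma_r$. Hence
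$$\theta_1\le\sigma_r,\qquad\sqrt r\,(\theta_1/\sigma_r)^{1-q}\le\sqrt r\,(\theta_1/\sigma_r)^{1/3}\le\sqrt\beta/\Lambda=\rho/\theta_1.\tag{17}$$
For $\theta\le\theta_1$ we have $\Phi(R/\theta)=r/2$, so $\Delta_\theta\ge\Delta_{\theta_1}$. By (16) and (13),
$$\frac{\theta_1^q}q\Delta_{\theta_1}\le-\int_{\theta_1}^\infty\Delta_\theta\,\theta^{q-1}d\theta\le C\rho^2\theta_1^{q-2}+C\sqrt r\,\rho\,\sigma_r^{q-1}.$$
With (17), this gives $\Delta_{\theta_1}\le C\rho^2/\theta_1^2$. Applying (13) at $\theta_1$, we get
$$\frac{\|D_1HD_2\|_{\rm Fr}^2}{\theta_1^2}+\beta s\le\frac{C\rho^2}{\theta_1^2}=\frac{C\beta}{\Lambda^2},$$
where $C$ does not depend on $\Lambda$. Choose $\Lambda^2>C$. Then $s=0$ and $\|H\|_{\rm Fr}^2\le C\rho^2$. ∎

## Appendix E: Proof of Lemma C.1

The product $b\tau$ is the complexity parameter used by Hazan, Kale and Shalev-Shwartz (2012) in online matrix prediction. We bound the corresponding covering numbers by Maurey's sampling method.

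Both sides of the claimed inequality scale by $x^2$ under $(H_0,F_1,F_2)\mapsto(xH_0,\sqrt xF_1,\sqrt xF_2)$. We may therefore assume $\|H\|_{\rm Fr}=1$.

Let $\omega=c_0p/\ell^2\le1$, for a small absolute constant $c_0$. If $\gamma\|H_0\|_{\rm Fr}^2+b\tau>\omega$, the inequality holds as soon as $C_1\ge1/c_0$. Let $\mathcal K$ be the set of matrices that have a decomposition with $\gamma\|H_0\|_{\rm Fr}^2+b\tau\le\omega$. It suffices to prove that
$$\|P_\Omega(H)\|_{\rm Fr}^2\ge cp/\ell\qquad\text{for all }H\in\mathcal K\text{ with }\|H\|_{\rm Fr}=1.\tag{18}$$
Since $b\le\tau$, such a decomposition has $b\le\sqrt\omega$. Also $\|P_T(e_ie_j^\top)\|_{\rm Fr}^2\le2\gamma$. Hence $\|H\|_\infty\le3\sqrt\omega$ on $\mathcal K$.

**Step 1: covering.** Let $\alpha\ge1/(16d)$. We claim that a fixed set of at most $\exp(C\omega\ell/\alpha^2)$ matrices approximates every element of $\mathcal K$ to within $2\alpha$ in $\|\cdot\|_\infty$.

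A standard Gaussian vector $\Gamma$ in $T$ has entries of variance at most $2\gamma$, so $\mathbb E\|\Gamma\|_\infty\le C\sqrt{\gamma\ell}$. Since $\|H_0\|_{\rm Fr}^2\le\omega/\gamma$, Proposition A.2 covers the possible $H_0$ to accuracy $\alpha$ with at most $\exp(C\omega\ell/\alpha^2)$ matrices.

It remains to cover $F_1F_2^\top$ to accuracy $\alpha$. If $b\le\alpha$, the zero matrix suffices. Otherwise $\omega/\alpha^2>1$. Round $b$ up to a power of two $\hat b$, for which there are $O(\ell)$ choices.

Assign level $a\ge0$ to a row of $F_1$ or $F_2$ if its squared norm lies in $(4^{-a-1}\hat b,\,4^{-a}\hat b]$. Let $m_a$ and $n_a$ be the numbers of rows of level $a$ in $F_1$ and $F_2$. Then
$$\sum_a(m_a+n_a)4^{-a}\hat b\le4\tau.\tag{19}$$

Discard the zero rows and the rows whose level satisfies $2^{-a}\hat b\le\alpha$. The entries of $F_1F_2^\top$ that involve them are at most $\alpha$ in absolute value, and we approximate these entries by zero. Each remaining row has squared norm above $\alpha^2/(4\hat b)$. So at most $8\omega/\alpha^2$ rows remain, on $O(\ell)$ levels. There are at most $\exp(C\omega\ell/\alpha^2)$ ways to specify these rows and their levels.

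The block of $F_1F_2^\top$ with levels $(a,a')$ equals $z=2^{-a-a'}\hat b$ times a matrix of inner products of vectors of norm at most one. If $z\le\alpha$, we approximate it by zero.

Otherwise, by Proposition A.3, the block is the expectation of $2z$ times a random rank-one sign matrix. By Hoeffding's inequality and a union bound over the entries, some average of $\lceil C\ell z^2/\alpha^2\rceil$ such matrices is within $\alpha$ of it. The logarithm of the number of these averages is at most $C(m_a+n_{a'})\ell z^2/\alpha^2$.

The blocks are disjoint. By (19), the total over all blocks is at most
$$\frac{C\ell\hat b^2}{\alpha^2}\sum_{a,a'}(m_a+n_{a'})4^{-a-a'}\le\frac{C\ell\hat b\tau}{\alpha^2}\le\frac{C\omega\ell}{\alpha^2}.$$
This proves the claim.

**Step 2: sampling a level set.** Let $H\in\mathcal K$ have unit Frobenius norm. Entries below $1/d$ in absolute value contribute at most $1/4$ to its squared norm. The others lie in $O(\ell)$ dyadic ranges. Hence there is a power of two $x\in[1/(2d),3\sqrt\omega]$ such that at least $c_1/(\ell x^2)$ entries satisfy $|H_{ij}|\ge x$, where $c_1>0$ is absolute.

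Apply Step 1 with $\alpha=x/8$, and let $\widetilde H$ be the resulting approximation of $H$. Let $\mathcal A=\{(i,j):|\widetilde H_{ij}|\ge3x/4\}$. Then $|\mathcal A|\ge c_1/(\ell x^2)$, and $|H_{ij}|\ge x/2$ on $\mathcal A$.

For a fixed set of this size, the Chernoff bound gives
$$\mathbb P\big(|\mathcal A\cap\Omega|<p|\mathcal A|/2\big)\le\exp\!\big(-c_1p/(8\ell x^2)\big).$$
At most $\exp(Cc_0p/(\ell x^2))$ sets can arise for each $x$. Moreover, $p/(\ell x^2)\ge\ell/(9c_0)$. If $c_0$ is small enough, a union bound over the sets and the $O(\ell)$ values of $x$ gives a total failure probability of at most $d^{-6}$.

Outside this failure event,
$$\|P_\Omega(H)\|_{\rm Fr}^2\ge\frac{p|\mathcal A|}2\cdot\frac{x^2}4\ge\frac{c_1p}{8\ell},$$
which is (18). ∎

## Appendix F: Proof of Lemma C.2

We use the golfing scheme of Gross (2011) and Recht (2011), with the row and column norms of Chen (2015). We include the argument because we need several targets and a Frobenius bound.

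Let $G_k=\sum_{k'\ge k}u_{k'}v_{k'}^\top$ and $w_0=0$. Then $G=\sum_k(w_k-w_{k-1})G_k$, with nonnegative coefficients that sum to $w_r\le1$. It therefore suffices to treat the $r$ targets $G_k$.

For a matrix $X$, define
$$[X]=\max\Big\{\frac{\|X\|_\infty}\gamma,\ \max_i\frac{\|X_{i\cdot}\|}{\sqrt\gamma},\ \max_j\frac{\|X_{\cdot j}\|}{\sqrt\gamma},\ \frac{\|X\|_{\rm Fr}}{\sqrt r}\Big\}.$$
Incoherence gives $[G_k]\le1$.

Realize $\Omega$ as the union of $a_0=\lceil10\ell\rceil$ independent Bernoulli sets $\Omega_a$ of rate $p'$, where $1-(1-p')^{a_0}=p$. Then $p'\ge p/a_0\ge cC_0\gamma\ell$.

**One batch.** Fix $X$ with $[X]\le1$, and let $E=P_{\Omega_a}(X)/p'-X$. We apply Proposition A.1 in two ways:

- to $E$, with $v=B=\gamma/p'$;
- to each row of $EV$ and of $E^\top U$, with $v=\gamma^2/p'$ and $B=\gamma^{3/2}/p'$.

We also apply the Chernoff bound to $\|P_{\Omega_a}(X)\|_{\rm Fr}^2$, which is a sum of independent terms in $[0,\gamma^2]$ with mean at most $p'r$. For $C_0$ large, with probability at least $1-(d+2)d^{-12}$,
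$$\|E\|\le\tfrac18,\qquad\max_{i,j}\big\{\|(EV)_{i\cdot}\|,\|(E^\top U)_{j\cdot}\|\big\}\le\tfrac18\sqrt\gamma,\qquad\|P_{\Omega_a}(X)\|_{\rm Fr}^2\le2p'r.$$
The first two bounds and incoherence show that $[PE]$, $[EQ]$ and $[PEQ]$ are each at most $1/8$. Since $P_T(E)=PE+EQ-PEQ$, we get $[P_T(E)]\le1/2$.

**Iteration.** Define
$$X_0=G_k,\qquad X_a=X_{a-1}-\frac1{p'}P_TP_{\Omega_a}(X_{a-1}),\qquad\mathcal Y_0=\frac1{p'}\sum_{a=1}^{a_0}P_{\Omega_a}(X_{a-1}).$$
The matrix $X_{a-1}\in T$ is independent of $\Omega_a$. So the one-batch bounds, scaled by $[X_{a-1}]$, hold for all $a$ and $k$ with probability at least $1-d^{-6}$. On this event $[X_a]\le2^{-a}$, and
$$P_T(\mathcal Y_0)=G_k-X_{a_0},\qquad\|P_{T^\perp}(\mathcal Y_0)\|\le\tfrac14,\qquad\|\mathcal Y_0\|_{\rm Fr}\le2\sqrt{2r/p'},\qquad\|X_{a_0}\|_{\rm Fr}\le d^{-6}.$$

**Correction.** On the event of Lemma C.1, inequality (10) bounds the smallest singular value of $P_\Omega$ on $T$ from below. Passing to the adjoint, there is a matrix $\mathcal Y_1$ supported on $\Omega$ with $P_T(\mathcal Y_1)=X_{a_0}$ and
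$$\|\mathcal Y_1\|_{\rm Fr}\le C\sqrt{\ell/p}\;d^{-6}\le\tfrac14.$$
Then $\mathcal Y_0+\mathcal Y_1$ has the required properties for $G_k$. The total failure probability is at most $2d^{-6}\le d^{-5}$. ∎
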